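# Frozen Cores and Mixed Borders in Random Compact Redistricting Plans on the Square Lattice

Claude

*Autonomous unpublished manuscript*

**Abstract**

Simulation studies of redistricting compare an enacted plan with random plans that are contiguous, equally populated, and compact. Fifield, Higgins, Imai, and Tarr (2017) measure compactness by the Fryer–Holden index and design a sampler for the resulting uniform and Gibbs distributions. We ask what a draw from these distributions looks like. We consider a fixed number of districts in a convex state made of $m\to\infty$ equally populated square units, with a population tolerance tending to zero. For any number of districts under queen contiguity, and for two districts under rook contiguity, we prove a variational principle and identify the region that each district holds with density one. This frozen core is a power cell whose borders have been moved inward, and outside the cores the districts interpenetrate. For the Gibbs distribution, the inward shift is given exactly by the growth constant of lattice animals without holes. We then let the bound $\epsilon$ on the index decrease to one. For either contiguity rule and any number of districts, we find the leading order of the entropy, which is proportional to $\sqrt{\epsilon-1}$, and the density profile across each border. As an application, we show that on a square state an outlier test based on perfect uniform sampling can flag a straight-line plan that is more compact than almost all of the plans it is compared with.

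**Keywords:** compactness, large deviations, lattice animals, limit shapes, power diagrams, redistricting

## 1 Introduction

A redistricting plan can be called unusual only relative to a distribution of alternatives. Fifield *et al.* (2017) specify such a distribution and construct a Markov chain to sample from it. Their target is uniform on the contiguous plans that meet a population constraint and a bound on the relative proximity index of Fryer and Holden (2011), which sums the squared distances between voters of the same district. They reach this target through a Gibbs distribution whose energy is the same sum.

Two extremes are understood. The plans that minimize the index are power diagrams, so their borders are straight (Fryer and Holden, 2011; see also Cohen-Addad *et al.*, 2017). With no compactness constraint, uniformly random plans have very long and winding borders (DeFord *et al.*, 2021; Najt *et al.*, 2021; Donnay and Kahle, 2023).

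The target distribution lies between these extremes. It has been enumerated on small maps (Fifield *et al.*, 2020), but to our knowledge nobody has asked what it produces on large ones. A plan may spend its permitted slack by moving its borders, by bending them, or by dissolving them. Which of these does a random plan do?

In Section 2, we answer this question for a fixed number of asymptotically equal districts in a convex state made of many equally populated square units. The borders dissolve into bands of macroscopic width, and the bands have sharp straight edges. Under queen contiguity, or under rook contiguity with two districts, we prove an exact description at every strength of the constraint. Under rook contiguity with three or more districts, we prove the description to leading order as the constraint becomes tight. The sharp edges are caused by contiguity. A district can enter foreign territory only as a lattice animal, which earns a bounded amount of entropy per unit, and it stops where the cost in compactness exceeds that amount.

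In Section 3, we draw two consequences for simulation studies. Section 4 concludes, and the Supplementary Appendix proves the theorems.

## 2 The Shape of the Target Distribution

We first describe plans by their local densities and define the entropy that contiguity permits. We then state the two theorems and compare them with earlier work.

### 2.1 Plans and Profiles

The state is a compact convex set $D\subset\mathbb R^2$ of area one. Its units form the largest nearest-neighbor component $V$ of $D\cap L^{-1}\mathbb Z^2$, so that $m=|V|\sim L^2$ as $L\to\infty$. All units have the same population. Under *rook* contiguity a unit is adjacent to its four nearest neighbors. Under *queen* contiguity it is also adjacent to its four diagonal neighbors.

Fix $n\ge2$. A *plan* $\mathbf v=(V_1,\dots,V_n)$ is an ordered partition of $V$ into connected districts. It is *balanced* if $\big|n|V_k|/m-1\big|\le\delta_L$ for all $k$, where $\delta_L$ is any fixed sequence with $n/m\le\delta_L\to0$. This includes equality up to one unit.

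Let $\Delta\subset\mathbb R^n$ be the probability simplex, with vertices $e_1,\dots,e_n$. A *profile* is a measurable map $\rho:D\to\Delta$, where $\rho_k(x)$ is the local share of district $k$. It is *balanced* if $\int\rho_k=1/n$ for all $k$, and its *centroids* are then $c_k=n\int x\rho_k$. The profile $\rho^{\mathbf v}$ of a plan equals $e_k$ at the points whose nearest unit is in $V_k$. Profiles form a compact metrizable space under weak convergence, that is, convergence of integrals against continuous functions.

The Fryer–Holden sum and its continuum version are

$$
H(\mathbf v)=\frac n{m^2}\sum_k\sum_{\{x,y\}\subset V_k}|x-y|^2,\qquad
J(\rho)=\frac n2\sum_k\iint|x-y|^2\rho_k(x)\rho_k(y)\,dx\,dy .
$$

The function $J$ is weakly continuous, and $H(\mathbf v)=J(\rho^{\mathbf v})+o(1)$ uniformly in $\mathbf v$. Let $J_0$ be the minimum of $J$ over balanced profiles. We call $H(\mathbf v)/J_0$ the *index* of the plan. It differs from equation (8) of Fifield *et al.* (2017) only in the normalizing denominator. We study two distributions:

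- the *uniform distribution* on the set $\Omega_L(\epsilon)$ of balanced plans with index at most $\epsilon$, where $\epsilon>1$;
- the *Gibbs distribution* on balanced plans, with weights $\exp(-\beta mH(\mathbf v))$, where $\beta>0$.

A *limit shape* of either distribution is a profile in the support of a subsequential limit of the law of $\rho^{\mathbf v}$ as $L\to\infty$. An open set that contains all limit shapes contains $\rho^{\mathbf v}$ with probability tending to one.

### 2.2 The Entropy of Contiguity

Let $Q_\ell$ be an $\ell\times\ell$ box of cells. A *pattern* is a coloring $\sigma:Q_\ell\to\{1,\dots,n\}$ in which every monochromatic component reaches the boundary of the box. Under rook contiguity we also require that no $2\times2$ block has more than two colors or is a checkerboard. For $h\in\mathbb R^n$ and $r\in\Delta$, define

$$
P(h)=\lim_{\ell\to\infty}\frac1{\ell^2}\log\sum_{\text{patterns }\sigma}\exp\Big(\sum_{x\in Q_\ell}h_{\sigma(x)}\Big),\qquad
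s(r)=\inf_h\{P(h)-h\cdot r\}. \tag{1}
$$

The *entropy* of a profile is $S(\rho)=\int_D s(\rho(x))\,dx$. We write $p(t)$ for $P(t,0)$ in the model with two colors. The function $p$ is convex, so $p'$ exists outside a countable set.

An *animal* will mean a finite connected subset of $\mathbb Z^2$ with connected complement, under the chosen contiguity rule. Let $a_N$ be the number of animals with $N$ cells, up to translation, and set

$$\kappa=\limsup_{N\to\infty}a_N^{1/N}\in[2,\infty).$$

Rook animals are self-avoiding polygons counted by area, for which series analysis gives $\kappa\approx3.97$ (Enting and Guttmann, 1990). Our proofs do not use this estimate.

### 2.3 Frozen Cores

Given centers $c_k\in\mathbb R^2$ and weights $\lambda_k\in\mathbb R$, the *power distances* are

$$\varphi_k(x)=|x-c_k|^2-\lambda_k .$$

Their differences are affine. For distinct centers, the *power diagram* $C$ has the convex cells $C_k=\{x\in D:\varphi_k(x)=\min_j\varphi_j(x)\}$. We write $\mathbf 1_C$ for its profile.

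**THEOREM 1** *Suppose that contiguity is queen and $n\ge2$, or that it is rook and $n=2$.*

*(a) Every limit shape of the Gibbs distribution maximizes $S-\beta J$ over balanced profiles. Every limit shape of the uniform distribution maximizes $S$ over balanced profiles with $J\le\epsilon J_0$, and $m^{-1}\log|\Omega_L(\epsilon)|$ converges to this maximum.*

*(b) Let $\rho$ be a limit shape of either distribution, and take its centroids as centers. There are weights $\lambda_k$ and a number $\tau\in[0,\infty]$ such that, for every $k$ and almost every $x$,*

$$
\begin{aligned}
\rho_k(x)=1\quad&\text{if and only if}\quad \varphi_k(x)+\tau<\varphi_j(x)\ \text{ for all } j\ne k,\\
\rho_k(x)=0\quad&\text{if}\quad \varphi_k(x)>\min_j\varphi_j(x)+\tau .
\end{aligned}\tag{2}
$$

*For the Gibbs distribution, this holds with*

$$\tau=\frac{\log\kappa}{\beta}.$$

We call $\{\rho_k=1\}$ the *frozen core* of district $k$. When the centroids are distinct, it is obtained from the power cell by moving the line between districts $k$ and $j$ inward by $\tau/(2|c_k-c_j|)$. Almost everywhere outside the cores, at least two districts have positive density.

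The theorem concerns densities, so a core may contain $o(m)$ foreign units. It does not assert that the limit shape is unique, and cores may be empty when the constraint is weak. For large $\beta$ they cover all but $O(1/\beta)$ of the state. Indeed, part (a) gives $J(\rho)\le J_0+(\log n)/\beta$, which keeps the centroids apart by Lemma 7 and compactness.

### 2.4 Tight Compactness Constraints

For any distinct centers, there are weights for which all cells have area $1/n$ (Aurenhammer *et al.*, 1998). We call the result the *equal-area diagram*. Every balanced minimizer of $J$ is the equal-area diagram of its own centroids (Lemma 7), and we call it an *optimal diagram*. With $t^+=\max(t,0)$, define

$$
\Lambda(C)=\sum_{i<j}\frac{\operatorname{length}(C_i\cap C_j)}{2|c_i-c_j|},\qquad
\Lambda^*=\sup_{C\text{ optimal}}\Lambda(C),\qquad
A=\int_{-\log\kappa}^{\log\kappa}\big(p(t)-t^+\big)\,dt .
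$$

The constant $\Lambda^*$ depends only on $D$ and $n$, while $A$ depends only on the contiguity rule. Both are positive and finite. Finally, put

$$\zeta=(\epsilon-1)J_0,\qquad \beta_\epsilon=\sqrt{A\Lambda^*/\zeta}.$$

**THEOREM 2** *Fix any $n\ge2$ and either contiguity rule. The following statements hold as $\epsilon\downarrow1$.*

*(a) The lower and upper limits of $m^{-1}\log|\Omega_L(\epsilon)|$ as $L\to\infty$ both equal $(2+o(1))\sqrt{A\Lambda^*\zeta}$.*

*(b) For each $\epsilon$, let $\rho$ be any limit shape of the uniform distribution. Its centroids approach the set of centroid vectors of optimal diagrams with $\Lambda=\Lambda^*$. The equal-area diagram $C$ with these centroids as centers satisfies*

$$J(\mathbf 1_C)=J_0+o(\zeta),\qquad\text{whereas}\qquad J(\rho)=J_0+(1+o(1))\zeta .$$

*Moreover $\int_D|\rho-\hat\rho|=o(\sqrt\zeta)$. Here, if $\varphi_i(x)$ and $\varphi_j(x)$ are the two smallest power distances of $C$ at $x$,*

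$$\hat\rho(x)=p'(t)\,e_i+(1-p'(t))\,e_j,\qquad t=\beta_\epsilon\big(\varphi_j(x)-\varphi_i(x)\big). \tag{3}$$

*(c) In the cases covered by Theorem 1, statement (2) holds for $\rho$ with $\tau=(1+o(1))(\log\kappa)/\beta_\epsilon$.*

The profile $\hat\rho$ mixes districts in bands of total area of order $\sqrt\zeta$, so the error in part (b) is negligible compared with the bands. Thus a random plan spends asymptotically all of its slack on mixing and none on moving its borders. Every border has the same cross-section $p'$ up to scale. When several diagrams are equally compact, the distribution selects those with the largest $\Lambda$.

### 2.5 Comparison with Existing Results

The closest rigorous result on redistricting is due to Donnay and Kahle (2023). They bound the number of partitions of an $L\times L$ grid into $L$ equal districts and deduce that most have order $L^2$ cut edges. Najt *et al.* (2021) relate two-district plans to supercritical self-avoiding walks, which are space-filling by a theorem of Duminil-Copin *et al.* (2014). These results impose no bound on the proximity index and give no density profile.

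If contiguity is dropped, $s$ becomes the Shannon entropy, and our variational problem with fixed centers becomes semi-discrete entropic optimal transport. Altschuler *et al.* (2022) obtain its low-temperature expansion, which involves the same weighted border length $\Lambda$. The border calculation behind Theorem 2 is the analogue of theirs. In their problem $\rho_k$ is proportional to $e^{-\beta\varphi_k}$, so every district is present everywhere and there are no cores.

The route from a local entropy to a limit shape with frozen regions follows the work of Cohn *et al.* (2001) on domino tilings. Lemma 3 uses the concatenation idea of Klarner (1967) and parallels the transition at the connective constant for walks crossing a square (Madras, 1995). The main additional work is to assemble local patterns into exactly $n$ connected districts of equal size without losing entropy.

## 3 Consequences for Simulation Studies

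Both results in this section are properties of the target distribution, so a better sampler would not remove them.

### 3.1 Boundary Length

A *cut edge* joins units in different districts. A plan with straight borders has $O(\sqrt m)$ of them.

**COROLLARY 1** *For any $n\ge2$, either contiguity rule, and any $\epsilon>1$, there is $\gamma>0$ such that a uniform plan in $\Omega_L(\epsilon)$ has at least $\gamma m$ cut edges with probability tending to one.*

**Proof** By Theorem 2(a) and monotonicity in $\epsilon$, the size of $\Omega_L(\epsilon)$ is exponential in $m$. We now count as in Donnay and Kahle (2023). A plan is determined by its cut edges and its labels, so at most $n!\sum_{i\le\gamma m}\binom{4m}{i}$ plans have at most $\gamma m$ cut edges. The exponential rate of this bound tends to zero with $\gamma$. □

### 3.2 A Square State

Let $D=[-\frac12,\frac12]^2$ and $n=2$, under either contiguity rule. Equal-area diagrams are lines through the origin. Up to symmetry, such a line is $x_1=ax_2$ with $|a|\le1$. One of its sides has first moment $(\frac18-\frac{a^2}{24},-\frac a{12})$, which gives

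$$J=\frac5{48}\Big(1+\frac{a^2(2-a^2)}{15}\Big). \tag{4}$$

Hence $J_0=5/48$, the optimal diagrams are the vertical and horizontal splits, and $\Lambda^*=1$.

By Theorem 2(c), the mixed band has width asymptotic to $2(\log\kappa)\sqrt{\zeta/A}$. The function $p$ vanishes at $-\log\kappa$ and has slope at most $1/2$ on the negative axis (Section A.1.2), so $A\le(\log\kappa)^2/2$. The width is therefore at least $(1-o(1))\sqrt{5(\epsilon-1)/6}$. At a slack of one percent, this leading term is about nine percent of the state.

Now let a party receive the vote share $w(x)=\frac12+\frac14\sin(4\pi x_2)$ at $x$. The *margin* of a plan is the absolute difference between $1/2$ and the party's share in the first district. Let $\mathbf v^*$ be the plan that splits the units in half according to the value of $x_1-\sqrt{\epsilon-1}\,x_2$.

**COROLLARY 2** *Fix $\epsilon>1$ sufficiently close to one. For large $L$, the plan $\mathbf v^*$ belongs to $\Omega_L(\epsilon)$. With probability tending to one, a uniform plan in $\Omega_L(\epsilon)$ has a larger index than $\mathbf v^*$ and less than half its margin.*

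**Proof** The plan $\mathbf v^*$ cuts every row into a left and a right interval, so it is contiguous. By (4), its limiting index is at most $1+2(\epsilon-1)/15$. Direct integration gives the limiting margin $\sqrt{\epsilon-1}/(8\pi)$.

Let $\rho$ be a limit shape. By Theorem 2(b), its index is $1+(1+o(1))(\epsilon-1)$. By the same theorem and (4), its diagram $C$ is tilted by $o(\sqrt\zeta)$ from a vertical or horizontal split, and both of these splits have margin zero. The difference $\hat\rho-\mathbf 1_C$ is odd across the border and is supported in a strip of width $O(\sqrt\zeta)$. Its integral against the Lipschitz function $w$ is therefore $O(\zeta)$. So $\rho$ has margin $o(\sqrt\zeta)$, uniformly over limit shapes. Index and margin are weakly continuous, and the claim follows. □

An outlier test based on the margin thus gives this straight-line plan a $p$-value tending to zero.

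## 4 Concluding Remarks

A bound on the proximity index limits the average distance between voters of a district. In the lattice model studied here, it does not produce short borders, and a tight bound concentrates the distribution on a narrow part of the outcomes that it permits. Where Theorem 1 applies, contiguity confines the mixing to bands with straight edges.

We have not proved the exact description (2) under rook contiguity with $n\ge3$. Our upper bound on the number of plans holds there, but we can assemble only patterns that use two colors at a time. The zones where three districts compete are of lower order when the constraint is tight, which is why Theorem 2 is unaffected. Closing this gap, and treating irregular maps with unequal unit populations, are natural next problems.

## A Supplementary Appendix

Unless a statement says otherwise, it applies to both contiguity rules and every $n\ge2$.

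### A.1 Proof of Theorem 1

We first complete patterns to tiles in which each color is connected. The tiles are used to locate the threshold $\log\kappa$ and to count plans. We then solve the variational problem.

#### A.1.1 Definitions

Let $P_\ell(h)$ be the expression whose limit is taken in (1). The restriction of a pattern to a smaller box is a pattern. Cutting a large box into copies of $Q_\ell$ therefore shows that the limit exists and that $P=\inf_\ell P_\ell$. Each $P_\ell$ is convex, symmetric, and 1-Lipschitz in the maximum norm, and it lies between $\max h$ and $\max h+\log n$. The same holds for $P$.

It follows that $s$ is symmetric, concave, and upper semicontinuous, with $0\le s\le\log n$. Since $\Delta$ is a polytope, $s$ is continuous (Rockafellar, 1970, Theorem 10.2). Define the *gap*

$$g(h,r)=P(h)-h\cdot r-s(r)\ge0 .$$

By convex duality, three statements are equivalent: $g(h,r)=0$; $r$ maximizes $s(r)+h\cdot r$ on $\Delta$; and $r$ is a subgradient of $P$ at $h$.

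For centers $c$, put $J_c(\rho)=\sum_k\int|x-c_k|^2\rho_k$, which is linear in $\rho$. For balanced $\rho$,

$$J(\rho)=\int_D|x|^2\,dx-n\sum_k\Big|\int x\rho_k\Big|^2=\min_cJ_c(\rho), \tag{5}$$

and the minimum is attained at the centroids.

We use two standard planar facts. Two disjoint rook-connected sets cannot occupy the two diagonals of a $2\times2$ block. If $W\subset\mathbb Z^2$ is finite, every finite queen component of its complement is surrounded by a rook cycle in $W$.

#### A.1.2 Lemmas

In Lemmas 1 and 2, $\ell$ is a multiple of $2n$, and the extended box is called a *tile*.

**LEMMA 1** *Under queen contiguity there is $b=b(n)$ such that every pattern on $Q_\ell$ extends to the concentric box of side $\ell+2b$ with the following properties. Each of the $n$ colors is connected, and the middle $\ell$ cells of each side read $12\cdots n\,12\cdots n\cdots$, from left to right or from bottom to top.*

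**Proof** Take any row of colors whose length is a multiple of $2n$. We stack further rows on it to form a *collar*. Each new row is obtained from the preceding one by moves on disjoint pairs of neighboring positions. A move either swaps the two colors or, if they are equal, overwrites one of them arbitrarily. Every cell then has a queen neighbor of its own color in the next row.

Divide the row into blocks of length $2n$. If a color occurs fewer than twice in a block, another occurs at least three times. Bring two copies of the latter together and overwrite one with the former. After a number of moves bounded in terms of $n$, every block can be made to read $1\cdots n\,1\cdots n$.

From now on we use only swaps, so that each cell continues along a connected wire. Sort each block into $1122\cdots nn$ and back. This joins the two wires of each color in the block. Repeat with the blocks shifted by $n$ positions, which joins all wires of each color. Next let every color visit both end positions of the row, and restore the periodic order. Finally, repeat the last row until the collar has height $b$, a multiple of $n$ depending only on $n$. In the collar together with its base row, each color is connected.

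Attach collars to the left and right sides of $Q_\ell$. In the resulting rectangle, every component meets the top or bottom row, and each color has a component meeting both. The width $\ell+2b$ is a multiple of $2n$, so we can attach collars to the top and bottom. This gives the tile. □

**LEMMA 2** *Under rook contiguity, every pattern on $Q_\ell$ with colors in $\{1,2\}$ extends to a two-coloring of the concentric box of side $\ell+10$ in which both colors are connected, the top row has color 1, and the bottom row has color 2.*

**Proof** Let $R_1,\dots,R_5$ be the successive rings of cells around $Q_\ell$. Give each cell of $R_1$ the color of the nearest cell of $Q_\ell$, and give everything farther out color 1. Let $W$ be the set of cells of color 2. There is no checkerboard, the complement of $W$ is connected, and every component of $W$ meets $R_1$.

Suppose that $W$ is disconnected. Then some maximal arc of color 1 in $R_1$ lies between two different components of $W$. Add this arc to $W$. Its neighbors in $Q_\ell$ have color 1, so it touches $W$ only at its two ends. Two components merge and no cycle is created.

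No checkerboard is created either. A block that meets the arc contains either two adjacent cells outside $Q_\ell\cup R_1$, both of color 1, or two adjacent cells of $R_1$, both now of color 2. Since the cycles of $W$ are unchanged, its complement remains queen-connected. Since there is no checkerboard, the complement is rook-connected. Repeat until $W$ is connected.

Now give the bottom row of $R_5$ color 2. If $W$ is empty, we are done. Otherwise choose a cell $z\in W\cap R_1$, and give color 2 to the following cells: the two cells straight outward from $z$ in $R_2$ and $R_3$; a shortest path in $R_3$ from there to the bottom side of $R_3$; and the cell of $R_4$ below the end of that path. Color 2 is now connected.

The cells of color 1 form a path in each of $R_2$, $R_4$, and $R_5$. The last two paths are adjacent, and the first two are joined through any unused non-corner cell of $R_3$. Every cell of color 1 in $Q_\ell\cup R_1$ still reaches the path in $R_2$, because the recolored cell of $R_2$ has $z$ as its only inner neighbor. □

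**LEMMA 3** *(i) If $h_j\le h_i-\log\kappa$, then $P(h)$ is unchanged when color $j$ is deleted from the model. (ii) If $t>-\log\kappa$, then $p(t)>0$.*

**Proof** (i) Deleting a color cannot increase $P$. For the reverse inequality we may assume $h_i-h_j>\log\kappa$, by continuity. Merging colors takes patterns to patterns. Given a pattern $\sigma$, let $\sigma'$ be obtained by recoloring $j$ as $i$. Separately, merge all colors other than $j$, apply Lemma 1 or 2, and let $W$ be the set of color $j$ in the tile.

The other color is connected and reaches the boundary of the tile, so $W$ is an animal. It meets $Q_\ell$ in $\sigma^{-1}(j)$ and has $O(\ell)$ other cells. The pair $(\sigma',W)$ determines $\sigma$. Hence the sum in (1) exceeds the sum without color $j$ by a factor of at most

$$e^{O(\ell)}\sum_Na_Ne^{-(h_i-h_j)N}=e^{O(\ell)} .$$

(ii) Choose $N\ge2$ with $a_Ne^{t(N+1)}>2N^2$. In each animal with $N$ cells, mark an *entry* in its first column and an *exit* in its last column. There is a family $\mathcal F$ of at least $a_N/(2N^2)$ animals that have the same width $d$ and the same height difference between entry and exit.

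Form a doubly infinite horizontal chain that alternates arbitrary members of $\mathcal F$ with arbitrary members of $\mathcal F$ reflected upside down. Between consecutive animals place one *connector* cell, alone in its column, directly to the right of one exit and directly to the left of the next entry. If every second connector has height zero, then every animal has a cell at height zero. The chain thus lies strictly between heights $-N$ and $N$. Stack such chains with vertical period $2N$, leaving empty rows between them. Give the chains color 1 and all other cells color 2.

Every component of color 1 is infinite, and we claim the same for color 2. From a connector column, a cell of color 2 reaches an empty row by moving vertically away from the connector. A cell of color 2 in the columns of an animal has a path to infinity avoiding that animal. Follow the path until it meets an empty row or the first or last column of the animal. In the latter case, a horizontal step leads to a cell of color 2 in a connector column. This proves the claim.

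Under rook contiguity there is also no checkerboard. An animal has none, and a block that meets a connector column contains two adjacent cells of the same color. The restriction to any box is therefore a pattern. When $2N(d+1)$ divides $\ell$, a suitably placed box contains $\ell^2/(2N(d+1))$ freely chosen animals and as many connectors. Consequently

$$p(t)\ge\frac{\log\big(|\mathcal F|\,e^{t(N+1)}\big)}{2N(d+1)}>0. \qquad\square$$

Exchanging the two colors shows that the convex function $p(t)-t/2$ is even. By Lemma 3, the function

$$f(t)=p(t)-t^+$$

is even, Lipschitz, positive on $(-\log\kappa,\log\kappa)$, and zero elsewhere. Its integral is $A$.

**LEMMA 4** *The following statements hold.*

1. *If $p$ is differentiable at $t$ and $i\ne j$, then $s\big(p'(t)e_i+(1-p'(t))e_j\big)=p(t)-tp'(t)$.*
2. *$s(r)=0$ if and only if $r$ is a vertex of $\Delta$.*
3. *If $g(h,r)=0$ and $h_k<\max h-\log\kappa$, then $r_k=0$.*
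4. *If $g(h,e_k)=0$, then $h_k-h_j\ge\log\kappa$ for all $j\ne k$.*

**Proof** By Lemma 3(i), the restriction of $s$ to a face of $\Delta$ is the entropy of the model with only the colors of that face. This gives statement 1 and $s(e_k)=0$. It also gives $s((e_i+e_j)/2)=p(0)>0$. Every point other than a vertex is a convex combination that puts positive weight on such a midpoint, so concavity proves statement 2. In statement 3, $P$ does not depend on its $k$th argument near $h$, and $r$ is a subgradient. In statement 4, we have $h_k=P(h)\ge h_k+p(h_j-h_k)$, and Lemma 3(ii) applies. □

#### A.1.3 Counting Plans

For a set $U$ of profiles, let $\mathcal N_L(U)$ be the number of balanced plans with $\rho^{\mathbf v}\in U$.

**LEMMA 5** *The entropy $S$ is weakly upper semicontinuous. For every closed set $U$,*

$$\limsup_{L\to\infty}m^{-1}\log\mathcal N_L(U)\le\sup\{S(\rho):\rho\in U\text{ balanced}\}.$$

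**Proof** We first note that

$$S(\rho)=\inf\Big\{\int_D\big(P(h(x))-h(x)\cdot\rho(x)\big)\,dx\ :\ h:D\to\mathbb R^n\text{ continuous}\Big\}. \tag{6}$$

Indeed, since $s$ is continuous and $\Delta$ is compact, finitely many vectors attain the infimum in (1) to any given accuracy for all $r$. This yields a nearly optimal simple function $h$, which we approximate in $L^1$ by continuous functions. Upper semicontinuity follows from (6).

Fix $\ell$ and cover all but $o(m)$ units by disjoint copies of $Q_\ell$. For large $L$ no district of a balanced plan fits in one box, so every component within a box reaches its boundary. A rook plan has no checkerboard. It also has at most $2\binom n3$ blocks with three or more colors. Otherwise three blocks would contain the same three colors, and adding a vertex inside each of them and contracting the districts would give a planar $K_{3,3}$. Hence all but a bounded number of boxes carry patterns, and the exceptional boxes contribute only a polynomial factor. For continuous $h$, it follows that

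$$\sum_{\mathbf v\text{ balanced}}\exp\Big(m\int h\cdot\rho^{\mathbf v}\Big)\le\exp\Big(m\int P_\ell(h)+o(m)\Big).$$

Let $\ell\to\infty$ and apply (6). For each $\eta>0$, every profile $\rho$ has a neighborhood containing at most $e^{m(S(\rho)+\eta)}$ balanced plans for large $L$. An unbalanced profile has a neighborhood containing none. Finitely many of these neighborhoods cover $U$. □

**LEMMA 6** *Let $\rho$ be balanced. Under rook contiguity, assume that there is a connected planar graph $\Gamma$ on $\{1,\dots,n\}$ such that, for almost every $x$, the support of $\rho(x)$ is contained in an edge of $\Gamma$. Then every neighborhood $U$ of $\rho$ satisfies*

$$\liminf_{L\to\infty}m^{-1}\log\mathcal N_L(U)\ge S(\rho).$$

The assumption is automatic when $n=2$.

**Proof** We choose $\theta$ small, then $\eta$ and $1/\ell$ much smaller than $\theta$, and finally $L$ large. Implied constants depend only on $D$ and $n$. Fix a tree on $\{1,\dots,n\}$, contained in $\Gamma$ in the rook case, and let $d_i$ be its degrees.

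*Step 1 (Choose squares).* Choose finitely many disjoint closed axis-parallel squares $Y$ in the interior of $D$, each of diameter at most $\eta$, and values $r^Y\in\Delta$, such that

$$\Big|D\setminus\bigcup Y\Big|+\sum_Y\int_Y|\rho-r^Y|\le\eta,\qquad\sum_Y|Y|\,s(r^Y)\ge S(\rho)-\eta .$$

This is possible by approximation with step functions and the continuity of $s$. In the rook case we take each $r^Y$ supported in an edge of $\Gamma$. Shrink each square to the fraction $1-\theta$ of its area, and call it *free*.

In the remaining space place further disjoint squares, called *tuning squares*. Those assigned to the tree edge $\{i,j\}$ have total area within $\eta$ of $\theta(1/d_i+1/d_j)/n$. Their target shares of colors $i$ and $j$ are in the ratio $1/d_i:1/d_j$. Summed over all squares, the target area of each color is $(1-\theta)/n+\theta/n+O(\eta)$.

*Step 2 (Choose patterns).* Fill each square with an array of tile positions. For $r\in\Delta$, let $\ell^2s_\ell(r)$ be the largest Shannon entropy of a random pattern with mean color frequencies $r$. The function $s_\ell$ is concave and upper semicontinuous, and the finite Gibbs variational principle gives $P_\ell(h)=\max_r\{s_\ell(r)+h\cdot r\}$. By duality and $P_\ell\ge P$, we have $s_\ell\ge s$.

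In a free square with $N$ positions, fix pattern frequencies within $o(1)$ of a distribution attaining $s_\ell(r^Y)$, and with the same support. These patterns use only the colors in the support of $r^Y$. By Stirling's formula they have at least $\exp(N\ell^2s(r^Y)-o(N))$ arrangements. In total we have at least $\exp(m(S(\rho)-O(\theta)))$ choices.

In a tuning square for $\{i,j\}$, use patterns of the following form. The bottom row has color $j$. So do the first $q$ interior cells, read row by row from the bottom. All other cells have color $i$. For every $q$ from $0$ to $(\ell-2)^2$, both colors are connected within the box, and the boundary colors do not depend on $q$. Choose $q$ to match the target shares to within $O(1/\ell)$.

*Step 3 (Connect the colors).* In the queen case, take all positions from one periodic array. Include every position that meets a fixed compact convex set containing the squares and lying in the interior of $D$. Give constant patterns to the positions not yet filled, and extend all patterns by Lemma 1. Neighboring tiles are joined in every color, so each color is connected.

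In the rook case, consider a square with colors $\{i,j\}$, and keep its array away from its first and last lattice columns. Extend its patterns by Lemma 2, with top rows of color $i$ and bottom rows of color $j$. Color the first column $i$ and prolong the top rows to it. Color the last column $j$ and prolong the bottom rows to it. Both colors are now connected within the square.

To join the squares, form the multigraph on $\{1,\dots,n\}$ with one edge $\{i,j\}$ for each square with these colors. It is planar. Draw it, and place a small disk on the middle of each edge. There is a homeomorphism of the plane onto the interior of $D$ that takes the disks to slight enlargements of the corresponding squares, with the $i$ end of each edge arriving at the midpoint of the left side and the $j$ end at that of the right side. Outside the enlarged squares, the drawing consists of $n$ disjoint compact connected sets, one for each color. Give color $k$ to the corners of all lattice faces that meet the $k$th set, and join these sets to the colored columns by horizontal segments. For large $L$, the colors are disjoint and each is connected.

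In both cases, assign the remaining units one at a time to an adjacent district. The result is a plan.

*Step 4 (Balance the populations).* Each district has $m/n+O((\eta+1/\ell)m)$ units. By transferring $O((\eta+1/\ell)m)$ units along each tree edge, we can make every size equal to $\lfloor m/n\rfloor$ or $\lceil m/n\rceil$. We make these transfers by changing the values of $q$, which preserves contiguity. There is enough room, since each edge can transfer any number of units up to $(\theta/n^2-O(\eta+1/\ell))m$ in either direction.

Different choices in Step 2 give different balanced plans. For each of them, $\int\psi\,(\rho^{\mathbf v}-\rho)=O(\theta)$ for every 1-Lipschitz function $\psi$ bounded by one. These plans therefore lie in $U$ when $\theta$ is small. Let $\theta\to0$. □

#### A.1.4 The Variational Problem

The second part of the next lemma is the continuum form of the characterization of Fryer and Holden (2011).

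**LEMMA 7** *If a balanced profile is not vertex-valued almost everywhere, then there are balanced profiles arbitrarily close to it in $L^\infty$ with strictly smaller $J$. Every balanced minimizer of $J$ has distinct centroids and equals their equal-area diagram.*

**Proof** Choose a set of positive measure on which two coordinates $\rho_i,\rho_j$ are bounded away from zero. Choose a bounded function $\xi$ supported there with $\int\xi=0$ and $\int x\xi\ne0$. By (5), $J(\rho+t\xi(e_i-e_j))$ is strictly concave in $t$. For each small $t$, one of $t$ and $-t$ therefore lowers $J$.

A minimizer $\rho$ is thus vertex-valued. If two of its centroids coincided, averaging the two coordinates would give a minimizer that is not. Now, for any distinct centers $c$ with equal-area diagram $C$, every balanced $\rho$ satisfies

$$J_c(\rho)-J_c(\mathbf 1_C)=\int_D\sum_k\rho_k\big(\varphi_k-\min_j\varphi_j\big). \tag{7}$$

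So $\mathbf 1_C$ is the unique balanced minimizer of $J_c$. By (5), a minimizer of $J$ minimizes $J_c$ for its own centroids. □

Let $M(\epsilon)$ be the maximum of $S$ over balanced profiles with $J\le\epsilon J_0$. Every limit shape $\rho$ of the uniform distribution is balanced and satisfies $J(\rho)\le\epsilon J_0$. For both contiguity rules and all $n$, Lemma 5 gives

$$\limsup_{L\to\infty}\frac{\log|\Omega_L(\epsilon)|}m\le M(\epsilon),\qquad S(\rho)\ge\liminf_{L\to\infty}\frac{\log|\Omega_L(\epsilon)|}m. \tag{8}$$

For the first inequality, apply the lemma to $\{J\le\epsilon J_0+\eta\}$ and let $\eta\to0$. If the second failed, a small neighborhood of $\rho$ would have probability tending to zero.

**Proof of Theorem 1(a)** Under the hypotheses of the theorem, Lemma 6 applies to every balanced profile. Since $J$ is continuous, the total Gibbs weight is at least $\exp(m\max(S-\beta J)-o(m))$. By Lemma 5, a profile that is not a balanced maximizer has a neighborhood of exponentially smaller weight, so it is not a limit shape.

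For the uniform distribution, mixing an optimal diagram with a small amount of the constant profile $(1/n,\dots,1/n)$ shows that $M(\epsilon)>0$. A maximizer is therefore not vertex-valued. By Lemma 7 and the continuity of $s$, there are balanced profiles with $J<\epsilon J_0$ and entropy arbitrarily close to $M(\epsilon)$. Lemma 6 gives $\liminf m^{-1}\log|\Omega_L(\epsilon)|\ge M(\epsilon)$, and (8) completes the proof. □

**Proof of Theorem 1(b)** Let $c$ be the centroids of $\rho$. On balanced profiles $J\le J_c$, with equality at $\rho$. Hence $\rho$ remains a maximizer when $J$ is replaced by the linear function $J_c$.

*The Gibbs distribution.* The supremum of $S-\beta J_c$ over profiles with $\int\rho=a$ is a finite concave function of $a\in\Delta$. It has a supergradient at the center of $\Delta$, which we write as $-\beta\lambda$. With $h_k=-\beta\varphi_k$, the profile $\rho$ then maximizes $\int(s(\rho)+h\cdot\rho)$ among all profiles. It must maximize the integrand almost everywhere, so $g(h(x),\rho(x))=0$ for almost every $x$.

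Take $\tau=(\log\kappa)/\beta$. Statement 3 of Lemma 4 gives both "if" assertions of (2). Statement 4 gives $\varphi_k+\tau\le\varphi_j$ almost everywhere on $\{\rho_k=1\}$. Suppose equality held on a subset of positive measure. Since $\varphi_j-\varphi_k$ is affine, we would have $h_k-h_j=\log\kappa>0$ everywhere. The symmetry of $s$ would force $\rho_k\ge\rho_j$ almost everywhere, and balance would give $\rho_k=\rho_j$. This contradicts $\rho_k=1$ on that subset.

*The uniform distribution.* Suppose first that some balanced profile has $J_c<\epsilon J_0$. The function

$$(a,y)\mapsto\sup\Big\{S(\rho'):\int\rho'=a,\ J_c(\rho')\le y\Big\}$$

is concave, nondecreasing in $y$, and finite near $((1/n,\dots,1/n),\epsilon J_0)$. A supergradient at this point provides $\beta\ge0$ such that $\rho$ maximizes $S-\beta J_c$ over balanced profiles. If $\beta>0$, the preceding argument proves (2) with $\tau=(\log\kappa)/\beta$. If $\beta=0$, comparison with the constant profile shows that $s(\rho(x))=\max s>0$ almost everywhere. Then (2) holds with $\tau=\infty$.

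Otherwise $\rho$ minimizes $J_c$ over balanced profiles. The same multiplier argument, with $S$ omitted, gives weights for which $\rho_k=0$ almost everywhere on $\{\varphi_k>\min_j\varphi_j\}$. Districts with a common centroid have a common weight, since each has positive area. Group the districts by centroid. The cells of different groups overlap in null sets, so a district that is alone in its group has $\rho_k=1$ on its cell.

On the cell of a larger group, replacing $\rho$ by the equal mixture of the group preserves balance and $J_c$. This mixture maximizes $s$ on the corresponding face of $\Delta$. By maximality of $\rho$, the value $s(\rho(x))$ equals that positive maximum almost everywhere on the cell. Hence (2) holds with $\tau=0$. □

### A.2 Proof of Theorem 2

By Lemma 7 and compactness, the centroids of optimal diagrams are bounded apart, so $\Lambda^*$ is finite. Put $K=1+\log\kappa$.

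#### A.2.1 The Contribution of the Borders

**LEMMA 8** *Consider a sequence along which $\beta\to\infty$ and the centers $c$ converge to the centroids of an optimal diagram $C^\infty$. Let $C$ be the equal-area diagram with centers $c$, and let $h=-\beta\varphi$.*

*(i) The set $T$ on which at least three coordinates of $h$ are within $K$ of $\max h$ has area $o(1/\beta)$, and*

$$\int_D\big(P(h)-\max h\big)\le\frac{A\Lambda(C^\infty)+o(1)}\beta .$$

*(ii) If $0<\Lambda'<\Lambda(C^\infty)$, there are eventually balanced profiles $\tilde\rho$ that satisfy the assumption of Lemma 6 and*

$$S(\tilde\rho)=\frac{2A\Lambda'+o(1)}\beta,\qquad J_c(\tilde\rho)=J_c(\mathbf 1_C)+\frac{A\Lambda'+o(1)}{\beta^2}.$$

**Proof** Normalize $\lambda_1=0$. The weights are bounded because no cell is empty, so it suffices to treat subsequences along which they converge. The limiting diagram has equal areas and therefore equals $C^\infty$, by (7).

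Three of the limiting power distances cannot agree along a whole line, since one of the three cells would then have area zero. So the set $X\subset D$ where three of them attain the minimum is finite. It contains no relative interior point of a border of positive length, because a nonnegative affine function on a segment that vanishes at an interior point vanishes on the whole line.

(i) For any $\eta>0$, the set $T$ eventually lies within $\eta$ of $X$. It also lies in the union of the strips $\{\beta|\varphi_i-\varphi_j|\le K\}$, which have width $O(1/\beta)$. Its area is thus $O(\eta/\beta)$, and $\eta$ is arbitrary.

Outside $T$, Lemma 3(i) gives $P(h)-\max h=f(t)$, where $t=\beta(\varphi_j-\varphi_i)$ and $\varphi_i,\varphi_j$ are the two smallest distances. By compactness, the points where this pair is smallest and $f(t)\ne0$ lie within $o(1)$ of $C_i^\infty\cap C_j^\infty$. The gradient of $t$ has length $2\beta|c_i-c_j|$. Integrating $f$ across each strip proves the bound.

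(ii) Choose a closed segment in the relative interior of each border of $C^\infty$, so that the lengths, weighted as in $\Lambda$, sum to $\Lambda'$. Project each segment onto the line $\{\varphi_i=\varphi_j\}$ and thicken it to the rectangle on which $|t|\le\log\kappa$. Eventually these rectangles are disjoint, and each lies in the corresponding set $C_i\cup C_j$.

Set $\tilde\rho=p'(t)e_i+(1-p'(t))e_j$ on each rectangle, and $\tilde\rho=\mathbf 1_C$ elsewhere. The adjacency graph of $C^\infty$ is connected and planar, so the assumption of Lemma 6 holds.

On a rectangle, the share of district $i$ has changed by $f'(t)$. The integrand of (7) equals $-tf'(t)/\beta$, and Lemma 4 gives $s(\tilde\rho)=f(t)-tf'(t)$. Balance and the two formulas now follow from

$$\int f'(t)\,dt=0,\qquad-\int tf'(t)\,dt=\int f(t)\,dt=A. \qquad\square$$

#### A.2.2 The Number of Plans

From now on $\beta=\beta_\epsilon$, so that

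$$\beta\zeta=A\Lambda^*/\beta=\sqrt{A\Lambda^*\zeta}.$$

Given $0<\Lambda'<\Lambda^*$, apply Lemma 8(ii) to a fixed optimal diagram with $\Lambda>\Lambda'$. For $\epsilon$ close to one, $J(\tilde\rho)\le J_c(\tilde\rho)<J_0+\zeta$. Lemma 6 then gives the lower bound in part (a), after letting $\Lambda'\uparrow\Lambda^*$.

For the upper bound, take any sequence $\epsilon\downarrow1$ and any balanced profiles $\rho$ with $J(\rho)\le J_0+\zeta$. Along a subsequence, $\rho$ converges to an optimal diagram $C^\infty$, so Lemma 8 applies to the centroids $c$ of $\rho$. By (7) and $J_c(\rho)=J(\rho)$,

$$
S(\rho)+\int_D g(h,\rho)+\beta\big(J_c(\mathbf 1_C)-J_0\big)
=\int_D\big(P(h)-\max h\big)+\beta\big(J(\rho)-J_0\big). \tag{9}
$$

The second and third terms on the left are nonnegative. The two terms on the right are at most $(A\Lambda(C^\infty)+o(1))/\beta$ and $A\Lambda^*/\beta$, respectively. Hence $M(\epsilon)\le(2A\Lambda^*+o(1))/\beta$, and (8) completes the proof of part (a).

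#### A.2.3 The Border Profile

Now let $\rho$ be a limit shape. It suffices to prove parts (b) and (c) along subsequences as above. By (8) and part (a), $S(\rho)\ge(2A\Lambda^*-o(1))/\beta$. Every estimate applied to (9) must therefore be sharp to leading order:

$$
\Lambda(C^\infty)=\Lambda^*,\qquad
\int_D g(h,\rho)=o(1/\beta),\qquad
J_c(\mathbf 1_C)=J_0+o(\zeta),\qquad
J(\rho)=J_0+(1+o(1))\zeta. \tag{10}
$$

Since $J_0\le J(\mathbf 1_C)\le J_c(\mathbf 1_C)$, only the $L^1$ estimate in part (b) remains. The set $T$ contributes $o(1/\beta)$ to it.

At a point outside $T$, order the colors by decreasing $h$ and subtract $\max h$ from every coordinate. This does not change the gap, and it gives $h=(0,-t,h_3,\dots,h_n)$ with $t\ge0$ and $h_k<-K$ for $k\ge3$. By Lemma 3(i), raising a coordinate to a value at most $-\log\kappa$ does not change $P$. It lowers the gap by the increase times the corresponding coordinate of $\rho$.

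If $t>K$, then $\hat\rho=e_1$. Raising each of the other coordinates by one shows that $g(h,\rho)\ge1-\rho_1$. By (10), these points contribute $o(1/\beta)$.

The points with $t\le K$ have total area $O(1/\beta)$. At these points $g(h,\rho)\ge g(h^t,\rho)$, where $h^t=(0,-t,-K,\dots,-K)$. In a neighborhood of $h^t$, we have $P(h)=h_2+p(h_1-h_2)$. So if $p$ is differentiable at $t$, the only zero of $g(h^t,\cdot)$ is

$$r^t=(p'(t),1-p'(t),0,\dots,0),$$

which is the value of $\hat\rho$.

Given $\eta>0$, cover the countably many points where $p$ is not differentiable by an open set $E$ of length at most $\eta$. On the compact set $[0,K]\setminus E$, the map $t\mapsto r^t$ is continuous. Since $g$ is continuous, there is a constant $B_\eta$ such that

$$|r-r^t|\le\eta+B_\eta\,g(h^t,r)\qquad\text{for all }r\in\Delta\text{ and }t\in[0,K]\setminus E .$$

The points of $D$ with $t\in E$ have area $O(\eta/\beta)$. By (10), the points with $t\le K$ therefore contribute at most $O(\eta/\beta)+B_\eta\,o(1/\beta)$. Since $\eta$ is arbitrary and $1/\beta$ is a constant multiple of $\sqrt\zeta$, part (b) follows.

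#### A.2.4 The Width of the Bands

Finally, assume the hypotheses of Theorem 1. In its proof, the case $\tau=\infty$ requires $S(\rho)=\max s$. The case $\tau=0$ requires two equal centroids, because $S(\rho)>0$. Neither case occurs for $\epsilon$ close to one. So (2) holds with $\tau=(\log\kappa)/(u\beta)$ for some $u>0$, and $\rho$ maximizes $S-u\beta J_c$ over balanced profiles.

Fix $\gamma>0$. Compare $\rho$ with the profile of Lemma 8(ii) built with $\gamma\beta$ in place of $\beta$, letting $\Lambda'\uparrow\Lambda^*$ sufficiently slowly. Add $u\beta J_0$ to both sides of the resulting inequality, divide by $A\Lambda^*/\beta$, and use (10). We obtain

$$\frac2\gamma-\frac u{\gamma^2}\le2-u+(1+u)\,o(1).$$

For $\gamma>1$ this gives $\limsup u\le2\gamma/(\gamma+1)$. For $\gamma<1$ it gives $\liminf u\ge2\gamma/(\gamma+1)$. Letting $\gamma\to1$ shows that $u\to1$, which proves part (c). □
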